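# Reconstruction threshold for hierarchically compositional data with power-law distributed rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of learning curves for the Zipf Random Hierarchy Model counts a datum as classified once all of its low-level patches are resolved. We ask how many patches are really needed when the production rules of every level are power-law distributed. Consider a deep tree with branching factor $s$, vocabulary size $v$ and rule probabilities $f_k$, and let $\theta$ solve $s\sum_k f_k^{1+\theta}=1$. For $\theta<1$, we prove that the critical fraction of resolved patches is $v^{-\theta}/\log v$, up to a constant factor. Below it, classification is at chance. Above it, the error decays exponentially with the depth, even if every string is grammatical. Consequently, a learner that knows the upper levels needs only about $v^{1-\theta}/\log v$ examples of the bottom rules. The same theorem locates the class transition of discrete diffusion.

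## 1. Introduction

Cagnetta, Kang and Wyart (2025) combined two explanations of neural scaling laws: the hierarchical structure of the Random Hierarchy Model (RHM; Cagnetta et al., 2024) and the Zipf-distributed features of Hutter (2021). In their model the rules of one level follow Zipf's law and the others are uniform. If a learner resolves a fraction $p$ of the input patches, they estimate its classification error as $1-p^{s^{L-1}}$, where $L$ is the depth.

That work makes two remarks in passing. One is that Zipf's law could be imposed at every level. The other is that the root can sometimes be inferred without resolving every patch, although not in their experiments with $m=v^{s-1}$ rules per symbol, where all strings are grammatical.

These remarks interact. Unequal rule probabilities make a text redundant even when the grammar forbids nothing. We therefore ask: *what fraction of the patches of a Zipfian hierarchy determines its root?*

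### 1.1. Our contributions

- We determine the critical fraction, $v^{-\theta}/\log v$, up to constants (Section 4). The result holds for the RHM itself, with unambiguous rules shared by all the nodes of a level, for any $m\le v^{s-1}$ and arbitrarily large depth.
- We deduce that the learning curve for the bottom rules of a deep hierarchy is a step, located at order $v^{1-\theta}/\log v$ examples. For $s=2$, $m=v$ and $f_k\propto k^{-2}$, about $v^{0.33}$ of the $v^2$ bottom rules suffice.
- Our bounds apply to general observation noise. They rest on a contraction inequality for a Rényi information (Section 5) and on a matching mechanism that regenerates this information (Section 6).

### 1.2. Additional related works

The closest works are Sclocchi, Favero and Wyart (2025) and Sclocchi et al. (2025), who discovered a transition in class reconstruction for the RHM with uniform rules. They treat a simplified noise process in a mean-field approximation, and masking numerically. We are not aware of an earlier proof of the transition for masking, or of a prediction of its location for nonuniform rules.

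For broadcasting on trees with a fixed channel, Janson and Mossel (2004) proved that enough leaf noise prevents reconstruction below the Kesten–Stigum bound. Lee (2026) showed that robust reconstruction extends below that bound for Potts channels with a growing alphabet. Here we find the critical amount of noise as a function of the alphabet size. Proving non-reconstruction by contracting an information measure is a standard strategy, reviewed by Gu (2026). Rigorous results on learning the RHM, such as Ren et al. (2026) and Korchinski et al. (2026), concern recovering the rules from complete sentences.

## 2. Notation and setup

**Hierarchical generative model.** Every level has vocabulary $[v]$. The rules of a level form a uniformly random injection
$$[v]\times[m]\to[v]^s,\qquad(\mu,k)\mapsto T_{\mu k},$$
and different levels are independent. The root is uniform. Each internal node independently draws a rank $k$ with probability $f_k$, where $f_1\ge\dots\ge f_m>0$. If its symbol is $\mu$, its children receive the symbols $T_{\mu k}$.

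We draw the rules of levels $1,2,\dots$ once, and the model of depth $L$ uses the first $L$. Brackets $\langle\cdot\rangle$ denote averages over rules, and $\langle\cdot\rangle_\ell$ is conditional on the first $\ell$ levels. Logarithms are natural. We write
$$\kappa(t)=\sum_k f_k^{1+t}.$$

**Assumption 2.1.** For a fixed $\gamma\in(0,1/3]$,
$$f_1\le1-\gamma,\qquad \sum_k f_k^{1-\gamma}\le 1/\gamma,\qquad \gamma\le\theta\le1-\gamma .$$

For small enough $\gamma$, the conditions on $f$ hold for Zipf's law $f_k\propto k^{-(1+a)}$ with any fixed $a>0$, uniformly in $m\ge2$. They also hold for uniform rules with bounded $m\ge2$. Unless stated otherwise, constants $c,C>0$ depend only on $s$ and $\gamma$, and $o(1)$ refers to $v\to\infty$.

**Observations.** Each leaf is seen independently through a channel $Q_0(y|\mu)$ with finitely many outputs, chosen independently of the rules. The channel from a level-$\ell$ symbol to all the observations below it obeys
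$$Q_{\ell+1}(y_1,\dots,y_s|\mu)=\sum_k f_k\prod_{i=1}^sQ_\ell(y_i|T_{\mu k,i}).\tag{1}$$
We denote by $\varepsilon_L$ the error of the optimal root classifier, given the rules.

For a channel $Q$, let $\bar Q(y)=v^{-1}\sum_\mu Q(y|\mu)$. The *matched* and *mismatched* laws of $(\mu,y)$ are $\mathbb P_1=Q(y|\mu)/v$ and $\mathbb P_0=\bar Q(y)/v$. Define
$$\iota=\log\frac{Q(y|\mu)}{\bar Q(y)}\le\log v,\qquad \Psi_t(Q)=\mathbb E_1e^{t\iota}-1 .$$
Thus $t^{-1}\log(1+\Psi_t)$ is the Rényi divergence of order $1+t$ between the two laws.

A *test* is an event $A$ for $(\mu,y)$. We allow randomisation, by appending independent coins to the observations. Every test satisfies
$$\mathbb P_1\{\iota\ge j\}\ge\mathbb P_1(A)-e^j\,\mathbb P_0(A).\tag{2}$$

## 3. Theoretical background

### 3.1. The Derrida–Retaux recursion

Derrida and Retaux (2014) studied the recursion $X'=(X_1+\dots+X_s-1)_+$, where the $X_i$ are independent copies of $X$. For bounded initial data in the nonnegative integers, Collet et al. (1984) showed that it grows exponentially precisely when $(s-1)\mathbb E[Xs^X]>\mathbb E[s^X]$. If initially $X=N$ with probability $p$ and $X=0$ otherwise, the critical $p$ is therefore of order $s^{-N}/N$.

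### 3.2. A heuristic for the Random Hierarchy Model

This subsection is motivation, and the proofs do not use it. Suppose the observations below a node multiply the probability of its true symbol by $e^X$. The gains of the children add, while guessing the rule costs $\log(1/f_k)$. This suggests
$$X'\approx\min\{\log v,\ (X_1+\dots+X_s-\log(1/f_k))_+\}.$$

While large gains are rare, each level multiplies $\mathbb Ee^{\theta X}-1$ by about $s\kappa(\theta)$. This quantity is conserved when $s\kappa(\theta)=1$, and resolving a fraction $p$ of the leaves starts it at $pv^\theta$. An isolated gain lasts for order $\log v$ levels. During this time, meetings of two gains create a new contribution of order $(pv^\theta)^2\log v$. The old and new contributions balance at $p\asymp v^{-\theta}/\log v$.

## 4. Root classification

### 4.1. The threshold

**Theorem 4.1.** Fix $s\ge2$, $\gamma$ and $\eta\in(0,1)$. There are $c,C,v_0$, depending only on these, such that the following holds under Assumption 2.1 for all $v\ge v_0$ and $m\le v^{s-1}$.

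**(a)** Suppose that $s\kappa(\theta)\le1$ and $\Psi_\theta(Q_0)\le c/\log v$. Then, with probability at least $1-\eta$ over the rules,
$$\varepsilon_L\ge1-\eta\ \text{ for every }L,\qquad \lim_{L\to\infty}\varepsilon_L=1-1/v.$$

**(b)** Suppose that $s\kappa(\theta)\ge1$, and that for some $x\ge\gamma\log v$ the channel $Q_0$ satisfies $e^{\theta x}\,\mathbb P_1\{\iota\ge x\}\ge C/\log v$. Then, with probability at least $1-\eta$ over the rules,
$$\varepsilon_L\le2^{-(L-L_0)}\quad\text{for every }L\ge L_0=C\log v\log\log v.$$

For the corollaries, we take $\theta$ to be the solution of $s\kappa(\theta)=1$ and keep Assumption 2.1. We say that a parameter has *threshold* $q$ if conclusion (a) holds when it is below $cq$ and conclusion (b) holds when it is above $Cq$, with constants as in the theorem.

**Corollary 4.2 (masking).** Let a leaf with symbol $\mu$ be revealed with probability $r_\mu$ and blanked otherwise. Whatever the profile $(r_\mu)$, the fraction $p=v^{-1}\sum_\mu r_\mu$ has threshold
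$$p^*=\frac{v^{-\theta}}{\log v}.$$

*Proof.* A revealed leaf has $\iota=\log v$, so (b) applies with $x=\log v$ when $p\ge Cp^*$. Blanks contribute $(1-p)^{-\theta}v^{-1}\sum_\mu(1-r_\mu)^{1+\theta}\le1$ to $\mathbb E_1e^{\theta\iota}$. Hence $\Psi_\theta\le pv^\theta$, and (a) applies when $p\le cp^*$. ∎

**Corollary 4.3 (uniform noise).** Let each leaf be kept with probability $p$ and otherwise replaced by a uniform symbol. Then $p$ has threshold $(p^*)^{1/(1+\theta)}$.

*Proof.* Put $r=1+p(v-1)$. Under $\mathbb P_1$, we have $\iota=\log r$ with probability $r/v$, and $\iota\le0$ otherwise. So $\Psi_\theta\le r^{1+\theta}/v$, and the quantity in (b) is at least $r^{1+\theta}/v$ for $x=\log r$. The threshold for $r$ is therefore $(v/\log v)^{1/(1+\theta)}$. This exceeds $v^\gamma$ for large $v$, as (b) requires. ∎

### 4.2. Dependence on the Zipf exponent

For Zipf's law with $m\to\infty$, the equation for $\theta$ becomes
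$$s\,\zeta\big((1+a)(1+\theta)\big)=\zeta(1+a)^{1+\theta}.\tag{3}$$
Finite $m$ changes the solution by $O(m^{-a})$. For $s=2$, we find $\theta\approx0.29$ at $a=1/2$ and $\theta\approx0.67$ at $a=1$. Uniform rules give $\theta=\log s/\log m$, so that $p^*\asymp s^{-N}/N$ with $N=\log_m v$, as in Section 3.1.

The exponent reaches $1$ when $s\sum_kf_k^2=1$, which is the analogue of the Kesten–Stigum condition. For $s=2$ this happens at $a\approx1.27$. For larger $a$, part (b) applies with every $\theta<1$, so a fraction $v^{-1+\epsilon}$ suffices for each $\epsilon>0$.

### 4.3. The learning curve for the bottom rules

Consider a learner that knows the rules above level 1 and memorises the level-1 rules, as in Hutter's model. It receives $P$ independent examples of a uniform level-1 symbol together with a patch generated from it. At test time it replaces each known patch by its parent, blanks the others, and classifies optimally.

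**Corollary 4.4.** The number of examples $P$ has threshold $v^{1-\theta}/\log v$, where probabilities now also include the examples.

*Proof.* Apply Corollary 4.2 to the tree above level 1, with $r_\mu$ equal to the total probability of the memorised rules of $\mu$. Always $p\le P/v$.

Conversely, the number of distinct rank-one rules seen has mean $v(1-(1-f_1/v)^P)\ge f_1\min(P,v)/2$. Its variance is at most its mean, since it is a sum of negatively correlated indicators. Assumption 2.1 gives $f_1^\gamma\ge\gamma$. Thus $p\ge c\min(P,v)/v$ with probability $1-o(1)$ when $P\ge v^{1-\theta}/\log v$. ∎

The step occurs while almost every patch is still unknown. In particular, resolving just the rank-one bottom rules gives $p=f_1$, far above the threshold.

## 5. Below the threshold

**Lemma 5.1 (contraction).** For $t\in[\gamma,1]$ and large $v$,
$$\langle\Psi_t(Q_{\ell+1})\rangle_\ell\le\big(\kappa(t)+Cv^{-\gamma/2}\big)\big((1+\Psi_t(Q_\ell))^s-1\big).$$

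The proof is in Appendix A. It is essential that the leading coefficient is exactly $\kappa(t)$, since any larger constant multiple would change the exponent.

*Proof of Theorem 4.1(a).* Take $t=\theta+1/\log v$. Then $s\kappa(t)\le f_1^{1/\log v}\le e^{-\gamma/\log v}$.

We first compare the two orders. We have $\Psi_t=\mathbb E_0\psi_t(e^\iota)$, where $\psi_t(z)=z^{1+t}-1-(1+t)(z-1)$. Both $\psi_t$ and $\psi_\theta$ vanish to first order at $1$, and $\psi_t''\le C\psi_\theta''$ on $(0,v]$. Hence $\Psi_t(Q_0)\le C\Psi_\theta(Q_0)$.

Put $\psi_*=\gamma/(2s\log v)$. While $\Psi_t(Q_\ell)\le\psi_*$, Lemma 5.1 multiplies it in conditional expectation by at most
$$e^{-\gamma/(2\log v)}+Cv^{-\gamma/2}<1.$$
The process stopped on exceeding $\psi_*$ is therefore a nonnegative supermartingale. It exceeds $\psi_*$ with probability at most $\Psi_t(Q_0)/\psi_*$, which is at most $\eta$ if $c$ is small. On the complementary event it tends to zero almost surely, because its expectation on that event decays geometrically.

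Finally, the mutual information $\mathbb E_1\iota$ is at most $\Psi_t/t$. Every classifier succeeds with probability $1/v$ under $\mathbb P_0$. Pinsker's inequality thus gives $|1-\varepsilon_L-1/v|\le(\Psi_t(Q_L)/2t)^{1/2}$. ∎

## 6. Above the threshold

Let $\lambda=\lfloor\delta\log v\rfloor$, where $\delta=\delta(s,\gamma)>0$ is small enough that, for large $v$,
$$11\lambda\le\tfrac\gamma2\log v,\qquad s^{11\lambda/\gamma}+e^{22\lambda}\le v^{1/20}.\tag{4}$$
We follow the information contained in the window $J=\{10\lambda,\dots,11\lambda\}$:
$$\Gamma(Q)=\sum_{j\in J}e^{\theta j}\,\mathbb P_1\{\iota\ge j\}.$$

The next four lemmas assume $s\kappa(\theta)\ge1$ and large $v$. In the last three, probabilities are conditional on the first $\ell$ levels.

**Lemma 6.1 (descent).** Fix $D>0$. If the constant in the hypothesis of Theorem 4.1(b) is large enough in terms of $D,\eta,s,\gamma$, there is $n=O(\log v)$ such that $\Gamma(Q_n)\ge D/\lambda$ with probability at least $1-\eta/2$.

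**Lemma 6.2 (merging).** There are $c_0=c_0(s,\gamma)\in(0,1]$ and $n=O(\lambda)$ with the following property. If $1/\lambda\le\Gamma(Q_\ell)\le e^{\theta\lambda}$, then, with probability at least $1-v^{-1/5}$,
$$\Gamma(Q_{\ell+n})\ge c_0\lambda\,\Gamma(Q_\ell)^2 .$$

**Lemma 6.3 (saturation).** If $\Gamma(Q_\ell)\ge e^{\theta\lambda}$, there is $n=O(\lambda)$ such that, with probability $1-o(1)$, the channel $Q_{\ell+n}$ has a test with $\mathbb P_1(A^c)+\mathbb P_0(A)=o(1)$.

**Lemma 6.4 (amplification).** If $Q_\ell$ has such a test, then with probability $1-o(1)$ we have $\varepsilon_{\ell+i}\le Cv\,2^{-i}$ for all $i\ge0$.

*Proof of Theorem 4.1(b).* Apply Lemma 6.1 with $D=e/c_0$, so that $c_0\lambda\Gamma\ge e$. Each application of Lemma 6.2 at least squares $c_0\lambda\Gamma$. After $O(\log\lambda)$ applications, $\Gamma$ exceeds $e^{\theta\lambda}$. Now apply Lemmas 6.3 and 6.4. Each stage starts at a level determined by the lower rules, so it uses fresh rules. The total failure probability is at most $\eta/2+o(1)$, and the number of levels used is $O(\log v\log\log v)$. ∎

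## 7. Conclusions

Power-law rule probabilities at every level make a deep hierarchy an error-correcting code for its root, even when every string is allowed. The noise it tolerates is set by a Rényi information whose order is fixed by the branching factor and the rule distribution. Missing rare bottom rules cannot, by themselves, produce a power-law learning curve in such a hierarchy: a vanishing fraction of the bottom rules already makes the error exponentially small in the depth.

## Limitations

The results are asymptotic in $v$, and recovery is proved for depths of at least order $\log v\log\log v$. They do not describe experiments with two or three levels, and they do not contradict the analysis of Cagnetta, Kang and Wyart, whose other levels are uniform. We assume that the upper rules are known and that unresolved patches are treated as blanks. We do not analyse gradient descent. The constant in the threshold remains open, as does its order when $s\sum_kf_k^2\ge1$.

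## A. Contraction of the Rényi information

We prove Lemma 5.1. For $z\in\mathbb R_+^v$, let a bar denote the average over coordinates, and put
$$\Phi(z)=\bar z^{-t}\,\overline{z^{1+t}}-\bar z,\qquad\Phi(0)=0.$$
This function is nonnegative, convex and homogeneous of degree one. Moreover $\Psi_t(Q)=\sum_y\Phi(Q(y|\cdot))$.

Fix $y=(y_1,\dots,y_s)$. Let $U=\prod_iQ_\ell(y_i|T_i)$ for a uniform tuple $T\in[v]^s$, and set $\Delta=(\mathbb EU)^{-t}\,\mathbb EU^{1+t}-\mathbb EU$. The product structure gives
$$\sum_y\Delta=(1+\Psi_t(Q_\ell))^s-1.$$
By (1), $Q_{\ell+1}(y|\mu)=\sum_kf_kU_{\mu k}$, where the $U_{\mu k}$ are sampled without replacement from the $v^s$ values of $U$. It suffices to bound the mean of $\Phi(Q_{\ell+1}(y|\cdot))$ by $(\kappa(t)+Cv^{-\gamma/2})\Delta$. By homogeneity, assume $\mathbb EU=1$.

**Independent samples.** Let $g$ be a probability vector with positive entries, and let $Z_\mu=\sum_kg_kU_{\mu k}$ with independent $U_{\mu k}$. We claim that
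$$\mathbb E\Phi(Z)\le\Delta\sum_kg_k^{1+t}.\tag{5}$$

Under the size-biased law of $Z_1$, the function $Z_1^t$ is increasing and $\mathbb E[\bar Z^{-t}|Z_1]$ is decreasing. Chebyshev's association inequality, symmetry and Jensen's inequality give
$$1+\mathbb E\Phi(Z)=\mathbb E[Z_1^{1+t}\bar Z^{-t}]\le\mathbb EZ_1^{1+t}\;\mathbb E[Z_1\bar Z^{-t}]\le\mathbb EZ_1^{1+t}\;\mathbb E\bar Z^{1-t}\le\mathbb EZ_1^{1+t}.$$
Applying Jensen's inequality to all the summands but one,
$$\mathbb EZ_1^{1+t}\le\sum_kg_k\,\mathbb E\big[U(g_kU+1-g_k)^t\big].$$

For $b\ge0$, the function $\varphi(z)=z^{1+t}-z(z+b)^t$ is convex. Indeed, with $u=b/z$, the inequality $\varphi''\ge0$ reads
$$(1+t)(1+u)^{2-t}\ge1+t+2u.$$
This follows from Bernoulli's inequality and $(1+t)(2-t)\ge2$. Taking $b=(1-g_k)/g_k$, the bound $\mathbb E\varphi(U)\ge\varphi(1)$ becomes
$$\mathbb E[U(g_kU+1-g_k)^t]\le1+g_k^t\Delta.$$
This proves (5).

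**Stability under a shift.** Let $\bar z=1$ and $V(b)=\overline{(z+b)^{1+t}}-(1+b)^{1+t}$. The vector $u=(z+b)/(1+b)$ has mean one, so Hölder's inequality gives $1\le(\overline{u^t})^t(\overline{u^{1+t}})^{1-t}$. By Bernoulli's inequality,
$$1-\overline{u^t}\le\tfrac{1-t}t\big(\overline{u^{1+t}}-1\big).$$
It follows that $-V'\le V/t$. Since $\Phi(z+b\mathbf1)=(1+b)^{-t}V(b)$, homogeneity yields
$$\Phi(z+b\mathbf1)\ge e^{-2b/(t\bar z)}\,\Phi(z)\qquad(z\ne0,\ b\ge0).\tag{6}$$

**Samples without replacement.** Suppose now that the $U_{\mu k}$ are drawn without replacement and that $g$ has $K$ entries, all at least $v^{-1/2}$. We use a coupling in the manner of Hoeffding (1963).

Give the $vK$ indices $(\mu,k)$ independent uniform labels in $[v^s]$. In each class of equal labels, choose a uniform representative and copy its value to the whole class. The resulting variables are independent copies of $U$. Call the corresponding mixture $Z'$.

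An index copies any given other index with the same probability $\epsilon\le v^{-s}$. Hence, conditionally on the original sample, $Z'$ has mean $(1-vK\epsilon)Z+b\mathbf1$, where
$$vK\epsilon\le v^{-1/2},\qquad b=\epsilon\sum_{\mu,k}U_{\mu k}\le v^{-1/2}\bar Z.$$
Convexity, (6) and (5) imply
$$\mathbb E\Phi(Z)\le(1+Cv^{-1/2})\,\mathbb E\Phi(Z')\le(1+Cv^{-1/2})\,\Delta\sum_kg_k^{1+t}.\tag{7}$$

**Rare rules.** Let $w$ be the total probability of the ranks with $f_k\ge v^{-1/2}$. Assumption 2.1 gives $1-w\le v^{-\gamma/2}/\gamma$. By convexity, split off each rarer rank separately. Apply (7) to the frequent ranks with $g_k=f_k/w$, and to each rare rank with $K=1$. The total is at most
$$(1+Cv^{-1/2})\big(\kappa(t)/w+1-w\big)\Delta\le(\kappa(t)+Cv^{-\gamma/2})\Delta.\qquad∎$$

## B. Blocks of random rules

Consider $n\ge1$ consecutive levels, with the rules below them fixed. A bottom node of this block is a word $u\in[s]^n$, and $y_u$ denotes the observations below it. For a rank word $w\in[m]^n$, let $\sigma(\mu;u,w)$ be the symbol reached from the top symbol $\mu$ by using the ranks $w$ along the path $u$. The true symbol at $u$ is obtained from the true top symbol and the true ranks.

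**Costs.** Give rank $k$ the cost
$$\xi_k=\log(1/f_k)+\theta^{-1}\log(s\kappa(\theta)).$$
Since $s\kappa(\theta)\ge1$, we have $\xi_k\ge\gamma$ and $f_k\ge e^{-\xi_k}$. The numbers $\tilde f_k=sf_ke^{-\theta\xi_k}$ sum to one. Under this *tilted* law, the cost has mean $H\in[\gamma,C]$ and variance at most $C$, because $\xi^2e^{-\theta\xi}$ is bounded.

Let $S(w)$ be the total cost of $w$, and $S_u$ the cost of the true ranks along $u$. If $\tilde S_n$ is a sum of $n$ independent tilted costs, then for any function $h$,
$$\mathbb E\sum_ue^{-\theta S_u}h(S_u)=\mathbb Eh(\tilde S_n).\tag{8}$$
In particular,
$$\sum_u\Pr\{S_u\le z\}\le e^{\theta z},\qquad\#\{(u,w):S(w)\le z\}\le e^z\sum_u\Pr\{S_u\le z\}.\tag{9}$$

**Addresses.** Take several independent uniform top symbols. An *address* consists of a choice of one of them and a pair $(u,w)$.

**Lemma B.1.** After averaging over the rules of the block and the top symbols:

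1. The joint law of the symbols at any addresses is invariant under permutations of $[v]$.
2. Two distinct addresses carry the same symbol with probability at most $(n+1)/v$.
3. For a candidate $\mu'$ independent of the data, $\sigma(\mu';u,w)$ equals the true symbol at $u$ with probability at most $1/(\gamma v)$.

*Proof.* The first claim follows by relabelling the outputs of the lowest level. For the others, note that two coordinates of different rules, or two different coordinates of one rule, agree with probability at most $1/v$. A union bound over the first coincidence after the addresses separate gives the second claim.

For the third, let $q_i$ be the probability of agreement after $i$ steps. The two paths use the same rule at the next step with probability at most $f_1q_i$. Thus $q_0=1/v$ and $q_{i+1}\le f_1q_i+1/v$, which gives $q_i\le1/(\gamma v)$. ∎

In the *ideal model*, the symbols at distinct addresses are independent and uniform, and are independent of the true ranks.

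**Lemma B.2.** Let $n\le11\lambda/\gamma$. Consider an event determined by the true ranks, the true bottom symbols, the $y_u$, and the symbols $\sigma(\mu';u,w)$ with $S(w)\le11\lambda$ for an independent candidate $\mu'$. With probability at least $1-v^{-1/4}$ over the block, its probability is within $v^{-1/4}$ of its ideal value.

*Proof.* Fix the true ranks. By (4) and (9), the event involves $R\le v^{1/20}$ addresses. Its probability $\Pi$ is the average, over the two top symbols, of a $[0,1]$-valued function of the symbols at these addresses.

By Lemma B.1, the symbols at $R$ distinct addresses are within total variation $R^2(n+1)/(2v)$ of independent uniform symbols. Apply this to $\Pi$, and to $\Pi^2$ using four top symbols and $2R$ addresses. We obtain
$$\langle(\Pi-\Pi_{\rm ideal})^2\rangle\le3R^2(n+1)/v\le v^{-3/4}.$$
Average over the true ranks using Jensen's inequality, and apply Chebyshev's inequality. ∎

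## C. Descent to the window

We prove Lemma 6.1. Let $B\ge1$ be the constant in the hypothesis. Randomly thin the test $\{\iota\ge x\}$ to obtain a test $A$ for $Q_0$ with
$$\mathbb P_1(A)=\pi:=Be^{-\theta x}/\log v,\qquad\mathbb P_0(A)\le\pi e^{-x}.$$
Since $x\le\log v$, we have $\pi\ge v^{-1+\gamma}/\log v$.

Take $n=\lfloor(x-10.5\lambda)/H\rfloor$ and a constant $b>0$ to be chosen. For $j\in J$, put $z_j=x-j-b$. The test $A_j$ accepts $(\mu,y)$ if $A$ accepts $(\sigma(\mu;u,w),y_u)$ for some $(u,w)$ with $S(w)\le z_j$. Define
$$M_j=\pi\sum_u\Pr\{S_u\le z_j\},\qquad M=\sum_{j\in J}e^{\theta j}M_j.$$
For each $u$, keep only the term $j=\lfloor x-b-S_u\rfloor$. By (8) and Chebyshev's inequality,
$$M\ge\pi e^{\theta(x-b-1)}\Pr\{x-b-\tilde S_n\in[10\lambda,11\lambda]\}\ge\frac{Be^{-b-1}}{2\log v}.\tag{10}$$

**Mismatched law.** By parts 1 and 3 of Lemma B.1, a given $(u,w)$ is accepted with averaged probability at most $2\pi e^{-x}+\pi/(\gamma v)\le C\pi e^{-x}$. Then (9) gives $\langle\mathbb P_0(A_j)\rangle\le Ce^{-b-j}M_j$. Choose $b=b(\eta,s,\gamma)$ large. By Markov's inequality, with probability at least $1-\eta/4$,
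$$\sum_je^{\theta j}e^j\,\mathbb P_0(A_j)\le M/8.$$

**Matched law.** Let $\alpha(\sigma)\le1$ be the probability that $A$ accepts $(\sigma,y)$ when $y\sim Q_0(\cdot|\sigma)$. Its mean over $\sigma$ is $\pi$. For the symbols $\sigma,\sigma'$ at two distinct addresses, Lemma B.1 gives
$$\mathbb E[\alpha(\sigma)\alpha(\sigma')]\le\frac v{v-1}\pi^2+\frac{n+1}v\pi=(1+o(1))\pi^2.\tag{11}$$

Let $N_j$ count the nodes $u$ with $S_u\le z_j$ for which $A$ accepts the true symbol and $y_u$. Then
$$\mathbb P_1(A_j)\ge\mathbb E_1N_j-\mathbb E_1[N_j(N_j-1)].$$
The quantity $\Sigma=\sum_je^{\theta j}\mathbb E_1N_j$ is a fixed nonnegative combination of the averages $v^{-1}\sum_\mu\alpha(\sigma(\mu;u,w))$. Thus $\langle\Sigma\rangle=M$. Applying (11) with two top symbols gives $\langle\Sigma^2\rangle\le(1+o(1))M^2$. So $\Sigma\ge3M/4$ with probability $1-o(1)$.

Given $u$, every other bottom node lies in one of at most $ns$ subtrees hanging off its path. Applying (9) in these subtrees, together with (11),
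$$\langle\mathbb E_1[N_j(N_j-1)]\rangle\le2M_j\,ns\,\pi e^{\theta z_j}\le2M_j\,ns\,Be^{-10\theta\lambda}=o(M_j).$$
Hence $\sum_je^{\theta j}\mathbb E_1[N_j(N_j-1)]\le M/8$ with probability $1-o(1)$.

By (2), $\Gamma(Q_n)\ge M/2$ with probability at least $1-\eta/2$. Taking $B$ large in (10) finishes the proof. ∎

## D. Merging two sources of information

We prove Lemma 6.2. Write $\Gamma=\Gamma(Q_\ell)$. For the channel $Q_\ell$, define the score $X=\min(\lfloor\iota\rfloor,11\lambda)$ if $\iota\ge10\lambda$, and $X=-\infty$ otherwise. Summing a geometric series gives $\Gamma_0:=\mathbb E_1e^{\theta X}\ge c\Gamma$. Also,
$$\mathbb P_0\{X=x\}\le e^{-x}\,\mathbb P_1\{X=x\}\quad(x\in J),\qquad\mathbb P_1\{X>-\infty\}\le e^{-9\theta\lambda}.\tag{12}$$

Take $n=\lfloor7\lambda/H\rfloor$. A *witness* for a candidate $\mu$ consists of two distinct bottom nodes and a choice of ranks on the union of their paths, subject to two conditions:

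- each path has cost at most $8\lambda$;
- the scores $X,X'$ of the two symbols derived from $\mu$, against the corresponding observations, are finite.

Its *value* is $Y=X+X'-S$, where $S$ is the cost of the union, with each node counted once. The test $A_j$ accepts if some witness has $Y\ge j+1$. A witness is *true* if it uses the true top symbol and the true ranks. Let $M_j$ be the expected number of true witnesses with $Y\ge j+1$ in the ideal model.

**Mismatched law.** Work in the ideal model. By (12), scores $(x,x')$ are at most $e^{-x-x'}$ times as likely as under the matched law. If $Y\ge j+1$, this factor is at most $e^{-j-1}e^{-S}$. In turn, $e^{-S}$ is at most the probability of the chosen ranks. A union bound therefore gives $\mathbb P_0(A_j)\le e^{-j-1}M_j$.

**Matched law.** Still in the ideal model, call a bottom node *live* if its true score is finite and $S_u\le8\lambda$. Condition on the ranks and scores of a true witness. Every other bottom node lies in one of at most $2ns$ hanging subtrees, which are independent of this conditioning. By (9) and (12), the expected number of other live nodes is at most
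$$2ns\,e^{8\theta\lambda}e^{-9\theta\lambda}\le0.1.$$
If there are none, the true witness is unique. Thus a true witness with $Y\ge j+1$ exists with probability at least $0.9M_j$.

Apply Lemma B.2 to both estimates for every $j\in J$. Since $0.9-e^{-1}>1/2$, (2) and (4) give, with probability at least $1-v^{-1/5}$,
$$\Gamma(Q_{\ell+n})\ge\frac12\sum_{j\in J}e^{\theta j}M_j-v^{-1/8}.\tag{13}$$

**Counting the merging heights.** There are $\frac{s-1}2s^{n+h-1}$ pairs whose lowest common ancestor has height $h\in\{1,\dots,n\}$. The union of their paths contains $n+h-1$ ranks.

For each witness, keep only the term $j=\lfloor Y-1\rfloor$. Tilt each rank to $\tilde f$ and each score by $e^{\theta X}/\Gamma_0$. Writing $\widetilde\Pr_h$ for the resulting law,
$$\sum_je^{\theta j}M_j\ge\frac{e^{-2}}2\,\Gamma_0^2\sum_{h=1}^n\widetilde\Pr_h\big\{\text{both paths cost at most }8\lambda,\ \ Y-1\in[10\lambda,11\lambda]\big\}.$$

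Fix the scores, whose sum lies in $[20\lambda,22\lambda]$. The mean cost $(n+h-1)H$ runs from $7\lambda+O(1)$ to $14\lambda+O(1)$ in steps of $H$. Hence at least $c\lambda$ heights put the mean of $Y$ in $[10.25\lambda,10.75\lambda]$. Each path has mean cost at most $7\lambda$, and all the variances are $O(\lambda)$. For these heights, the displayed event has conditional probability $1-O(1/\lambda)$.

Therefore $\sum_je^{\theta j}M_j\ge c\lambda\Gamma^2$. The last term of (13) is negligible because $\Gamma\ge1/\lambda$. ∎

## E. Saturation

We prove Lemma 6.3. Some $j\in J$ satisfies $\mathbb P_1\{\iota\ge j\}\ge e^{\theta(\lambda-j)}/(\lambda+1)$. Thin this test to obtain $A$ with
$$\mathbb P_1(A)=\pi:=e^{\theta(0.9\lambda-j)},\qquad\mathbb P_0(A)\le\pi e^{-j}.$$
Put $z=j-0.6\lambda$ and $n=\lfloor(z-0.1\lambda)/H\rfloor$. Accept $(\mu,y)$ if $A$ accepts $(\sigma(\mu;u,w),y_u)$ for some $(u,w)$ with $S(w)\le z$. By Lemma B.2, it suffices to work in the ideal model.

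By (9), the mismatched acceptance probability is at most $e^{(1+\theta)z}\pi e^{-j}\le e^{-0.3\lambda}$.

For the matched law, consider the cascade martingale $W_n=\sum_ue^{-\theta S_u}$ (Kahane and Peyrière, 1976; Biggins, 1977). Let $W'$ be its part with $S_u\in[z-0.2\lambda,z]$. At least $e^{\theta(z-0.2\lambda)}W'$ nodes have $S_u\le z$. Given the ranks, $A$ accepts each of their true symbols independently with probability $\pi$. So none is accepted with probability at most $\exp(-e^{0.1\theta\lambda}W')$.

By (8), $\mathbb E(W_n-W')=O(1/\lambda)$. It remains to show that $W_n$ is bounded away from zero in probability, uniformly in $f$ and large $n$. We have $\mathbb EW_n=1$ and
$$\mathbb EW_n^2\le e^{-\theta\gamma}\big(\mathbb EW_{n-1}^2+s-1\big),$$
so the second moments are bounded. The Paley–Zygmund inequality gives $\Pr\{W_n\ge1/2\}\ge c$.

For fixed $r$, we have $W_n\ge e^{-\theta S^*}\max_iW^{(i)}_{n-r}$. Here the maximum is over $s^r$ independent copies, and $S^*$ is the total cost of all the nodes in the top $r$ levels. The maximum is below $1/2$ with probability at most $(1-c)^{s^r}$, while Assumption 2.1 gives $\mathbb ES^*\le Cs^r$. Taking $r$ large and applying Markov's inequality to $S^*$ proves the uniform bound. Thus $W'\ge\lambda^{-1/2}$ with probability $1-o(1)$. ∎

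## F. Amplification at arbitrary depth

We prove Lemma 6.4. Put $\tau=1-\gamma$, $\rho=\gamma/\tau$ and $F=\sum_kf_k^\tau\le1/\gamma$. We use the functional of Gallager (1965) and Arimoto (1977),
$$G(Q)=\frac1v\sum_y\Big(\sum_\mu Q(y|\mu)^\tau\Big)^{1+\rho}.$$

For any $\mu$ other than the optimal guess, the inner sum is at least $2Q(y|\mu)^\tau$. Expanding one factor of the sum gives
$$G(Q_L)\ge1+(2^\rho-1)\varepsilon_L.\tag{14}$$
For any test $A$, Jensen's and Hölder's inequalities give
$$v^{-\rho}G\le\mathbb E_0e^{\tau\iota}\le\mathbb P_0(A)^\gamma+\mathbb P_1(A^c)^\tau.$$
The hypothesis therefore implies $G(Q_\ell)=o(v^\rho)$.

**One level.** Fix $y$. Let $b(T)=\prod_iQ_\ell(y_i|T_i)^\tau$ and $B=\sum_{T\in[v]^s}b(T)$. Subadditivity gives $Q_{\ell+1}(y|\mu)^\tau\le\sum_kf_k^\tau b(T_{\mu k})$.

Expand one factor of the sum defining $G$ and condition on $T_{\mu k}=T$. For every other rule, $b$ has conditional mean $(B-b(T))/(v^s-1)$. By Jensen's inequality,
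$$\langle G(Q_{\ell+1})\rangle_\ell\le\sum_kf_k\,v^{-s}\sum_{y,T}b(T)\big(b(T)+\epsilon_k(B-b(T))\big)^\rho,\qquad\epsilon_k=2Fv^{1-s}f_k^{-\tau}.$$

For $b,d,\epsilon\ge0$,
$$(b+\epsilon d)^\rho-b^\rho\le(\epsilon+\epsilon^\rho)\big((b+d)^\rho-b^\rho\big).$$
This follows from concavity if $\epsilon\ge1$, and from comparing derivatives in $d$ if $\epsilon\le1$. Moreover, $v^{-s}\sum_{y,T}b(T)^{1+\rho}=1$ and $v^{-s}\sum_yB^{1+\rho}=G(Q_\ell)^s$.

Hölder's inequality gives $\sum_kf_k^\gamma\le m^{1-\rho}F^\rho$. With $m\le v^{s-1}$, this yields
$$\sum_kf_k(\epsilon_k+\epsilon_k^\rho)\le4F^{1+\rho}v^{-(s-1)\rho}.$$
Hence, at every level,
$$\langle G(Q_{\ell+1})-1\rangle_\ell\le Cv^{-(s-1)\rho}\big(G(Q_\ell)^s-1\big).\tag{15}$$

**Iteration.** There is a constant $g\in(0,1)$ such that the right side of (15) is at most $(G(Q_\ell)-1)/2$ whenever $G(Q_\ell)\le gv^\rho$. Therefore $2^i(G(Q_{\ell+i})-1)$, stopped when $G$ first exceeds $gv^\rho$, is a nonnegative supermartingale.

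It starts at $o(v^\rho)$, so with probability $1-o(1)$ it never exceeds $gv^\rho-1$. On this event it is never stopped, and $G(Q_{\ell+i})-1\le2^{-i}v^\rho$ for all $i$. Inequality (14) completes the proof. ∎
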